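\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Stability Proof for Linear Distributed Iterative Learning Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note aims to simplify the proof of the stability criterion of Hock and Schoellig for distributed iterative learning control (ILC). The setting is theirs: identical linear, discrete-time, single-input, single-output agents on a fixed directed graph repeat a finite task from fixed initial states, and learn with an arbitrary causal linear filter. Stability, meaning convergence for every initial input and every iteration-invariant forcing term, is equivalent to one scalar inequality per eigenvalue of the graph matrix. We derive this from a single identity, which describes what one learning step does to the first non-zero sample of a signal. The proof uses no normal form, no Kronecker product rules, and no stability theorem from the literature. Beyond counting dimensions, the only linear algebra it needs is that a complex matrix has an eigenvector. Causal linear feedback between neighbors leaves the identity unchanged, so the same proof covers learning with feedback.
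\end{abstract}

\section{INTRODUCTION}
Iterative learning control (ILC) uses the errors recorded in one execution of a task to correct the input for the next \cite{Arimoto,Bristow}. In its distributed form, a team of agents learns to follow a common reference, although each agent observes only its neighbors.

Early results on distributed ILC treated updates driven by a derivative of the error \cite{Ahn,Yang,Meng}. In 2016, Hock and Schoellig \cite{Hock} allowed any causal linear learning function for identical linear discrete-time agents on a fixed graph. Their main theorem characterizes stability by
\[
\max_i|1-\lambda_i l_0p_1|<1,
\]
where $l_0$ and $p_1$ are the leading coefficients of the learning function and of the plant, and the $\lambda_i$ are eigenvalues determined by the graph. A journal version appeared in \cite{HockJournal}; our comparisons refer to the text of \cite{Hock} only.

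The proof in \cite{Hock} has three parts. Kronecker product rules give the matrix $M$ of one learning step. A theorem of \cite{Norrlof} reduces stability to the spectral radius condition $\rho(M)<1$. A Jordan decomposition of the graph matrix, following \cite{Yang}, then gives the eigenvalues of $M$. Feedback needs a further calculation, with a closed-loop inverse and another similarity transformation.

The shortest variants that we know use textbook facts in the third part. One can quote the formula for the eigenvalues of a Kronecker product \cite{HornJohnson}, or sort the samples by time and factor the determinant of a block triangular matrix. Both variants still import the implication from $\rho(M)<1$ to convergence, which is usually proved with a normal form or with complex analysis. Two-dimensional systems theory offers another approach \cite{Kurek}. In particular, \cite{Altin} computes the spectral radius of a linear differential repetitive process from its feedthrough term, and then applies Gelfand's formula.

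In this note, we prove the whole theorem, convergence included, without these tools. The first and last samples of a signal identify the eigenvalues, and one induction with a one-line estimate gives convergence. We never change basis, expand a determinant, or invert a matrix. Since the proof does not need the entries of $M$, it also applies as it stands when feedback is present.

The theorems are those of \cite{Hock}, and the devices we use have classical sources. The first-sample argument is an eigenvector form of the triangularity familiar from lifted ILC \cite{Bristow}, and a related use of causality appears in \cite[Sec.~3.2]{Altin}. The induction through the range of $M-\mu I$ is borrowed from Axler's proof of triangular form \cite[Ch.~5]{Axler}. The estimate is the usual $\ell_1$ bound for a stable first-order filter. Other ways to bound matrix powers without normal forms are known, see \cite{Bochi}. Our contribution is the short, self-contained proof that results from combining these devices.

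Sections~II and~III fix the notation and the model. Section~IV proves the criterion, and Section~V adds feedback. Section~VI evaluates the criterion for the quadrotor model of \cite{Hock}, and Section~VII concludes.

\section{PRELIMINARIES ON GRAPH THEORY}
The agents are the nodes $v_1,\dots,v_N$ of a fixed directed graph $\mathcal G$. We set $a_{ij}=1$ if information flows directly from $v_j$ to $v_i$, and $a_{ij}=0$ otherwise. The Laplacian $\mathcal{L_G}$ acts on a vector $z$ by
\[
(\mathcal{L_G}z)_i=\sum_{j=1}^N a_{ij}(z_i-z_j).
\]
A directed graph contains a spanning tree with a given root exactly when every node can be reached from that root along the information flow. Indeed, such a tree is obtained by attaching every other node to its predecessor on a shortest path from the root.

\section{PROBLEM FORMULATION}
We use the model of \cite{Hock}, with iterations $k=0,1,\dots$ and sampling times $t=0,\dots,T$.

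\subsection{Agent Dynamics}
Agent $i$ has a scalar input and a scalar output, related by
\begin{align*}
x_{i,k}(t+1)&=Ax_{i,k}(t)+Bu_{i,k}(t),\\
y_{i,k}(t)&=Cx_{i,k}(t).
\end{align*}
Its initial state does not depend on $k$. Let $u_k(t),y_k(t)\in\mathbb R^N$ collect the inputs and outputs of all agents at time $t$. With $p_m=CA^{m-1}B$,
\begin{equation}
y_k(t)=\sum_{m=1}^{t}p_m u_k(t-m)+d(t),
\label{eq:plant}
\end{equation}
where the free response $d$ is the same in all iterations. As in \cite{Hock}, we write the formulas for relative degree one, so $p_1\ne0$. Remark~\ref{rem:degree} covers higher relative degree.

\subsection{Reference Trajectory}
Put $b_i=1$ if agent $i$ knows the reference $y_{des}$, and $b_i=0$ otherwise. The extended graph $\mathcal G^*$ has one more node, the virtual leader $v_0$, which informs the agents with $b_i=1$. We define the graph matrix
\[
H=\mathcal{L_G}+\operatorname{diag}(b_1,\dots,b_N)
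\]
and denote its eigenvalues by $\lambda_i$. They may be non-real, and $H$ need not be diagonalizable.

\subsection{Error Signals}
Agent $i$ measures
\begin{align*}
e_{i,k}(t)={}&\sum_{j=1}^N a_{ij}\big(y_{j,k}(t)-y_{i,k}(t)\big)\\
&+b_i\big(y_{des}(t)-y_{i,k}(t)\big).
\end{align*}
With $b$ the column vector of the $b_i$, this reads
\begin{equation}
e_k(t)=b\,y_{des}(t)-Hy_k(t).
\label{eq:error}
\end{equation}
Formation offsets add a term independent of $k$ to \eqref{eq:error}. They affect only the vector $\delta$ below.

\section{DISTRIBUTED LEARNING}
A causal learning function with real coefficients $l_0,l_1,\dots$ updates the inputs at $t=0,\dots,T-1$ by
\begin{equation}
u_{k+1}(t)=u_k(t)+\sum_{j=0}^{t}l_j\,e_k(t+1-j).
\label{eq:update}
\end{equation}
By \eqref{eq:plant}--\eqref{eq:update}, the input signal $U_k=(u_k(0),\dots,u_k(T-1))$ follows an affine recursion
\begin{equation}
U_{k+1}=MU_k+\delta.
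\label{eq:iteration}
\end{equation}
Setting $d$ and $y_{des}$ to zero gives its linear part,
\begin{equation}
(Mw)(t)=w(t)-H\sum_{j=0}^{t}l_j\,\hat y(t+1-j),
\label{eq:M}
\end{equation}
where $\hat y(t)=\sum_{m=1}^t p_mw(t-m)$ is the response from rest to the input $w$. We let $M$ act on complex signals as well. When the samples are listed agent by agent, $M$ is the matrix $I_{NT}-H\otimes\mathrm{LP}$ of \cite{Hock}, where $\mathrm L$ and $\mathrm P$ are the lower triangular Toeplitz matrices of the $l_j$ and the $p_m$. We will not need this expression.

If $w$ vanishes before time $t$, then $\hat y$ vanishes up to and including time $t$, and $\hat y(t+1)=p_1w(t)$. Only the term $j=0$ of the sum in \eqref{eq:M} remains. With $K=I_N-l_0p_1H$, we obtain
\begin{equation}
\boxed{\,w(s)=0\ \ \forall s<t\ \Longrightarrow\ (Mw)(t)=Kw(t).\,}
\label{eq:key}
\end{equation}
Apart from linearity, this is the only property of $M$ that the proof uses.

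\begin{definition}\label{def:AS}
The ILC system \eqref{eq:iteration} is \emph{asymptotically stable} if the sequence $U_k$ is bounded and convergent for all $U_0,\delta\in\mathbb R^{NT}$.
\end{definition}

The quantifiers are left implicit in \cite{Hock}. Remark~\ref{rem:quantifiers} treats the readings in which $\delta$ is fixed. We write $\rho(M)$ for the largest modulus of an eigenvalue of $M$.

\begin{theorem}[{\cite[Theorem~1]{Hock}}]\label{thm:main}
For the system \eqref{eq:plant}--\eqref{eq:iteration}, asymptotic stability, the condition $\rho(M)<1$, and the condition
\begin{equation}
\max_i|1-\lambda_il_0p_1|<1
\label{eq:scalar}
\end{equation}
are equivalent. When they hold, the limit of $U_k$ does not depend on $U_0$.
\end{theorem}

\begin{proof}
\emph{Eigenvalues.} Let $Mw=\mu w$ with $w\ne0$. At the first time $t$ with $w(t)\ne0$, identity \eqref{eq:key} gives $Kw(t)=\mu w(t)$. Conversely, let $Kz=\mu z$ with $z\neq0$, and put $w=(0,\dots,0,z)$. Then \eqref{eq:key} applies at every $t$ and gives $Mw=\mu w$. Thus $M$ and $K$ have the same eigenvalues, namely the numbers $1-\lambda_il_0p_1$. Hence $\rho(M)<1$ is equivalent to \eqref{eq:scalar}.

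\emph{Necessity.} The solution of \eqref{eq:iteration} is
\begin{equation}
U_k=M^kU_0+\sum_{j=0}^{k-1}M^j\delta.
\label{eq:solution}
\end{equation}
If it converges for $U_0=0$ and every $\delta$, then $M^k\to0$. So $\mu^k\to0$ for every eigenvalue $\mu$, and $\rho(M)<1$.

\emph{Sufficiency.} Let $\rho(M)<1$ and fix a norm. By \eqref{eq:solution}, all remaining claims follow if
\begin{equation}
\sum_{k=0}^\infty\|M^kw\|<\infty
\label{eq:sum}
\end{equation}
for every $w$. We prove \eqref{eq:sum} on each subspace $W\subseteq\mathbb C^{NT}$ with $MW\subseteq W$, by induction on $\dim W$. The case $W=\{0\}$ is trivial. Otherwise, $M$ has an eigenvector in $W$, with an eigenvalue $\mu$ of modulus less than one. The subspace $(M-\mu I)W$ is again invariant, and it has smaller dimension because that eigenvector is sent to zero. So for $w\in W$, the sum $c=\sum_{k\ge0}\|M^k(M-\mu I)w\|$ is finite. Since
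\[
M^{k+1}w=\mu M^kw+M^k(M-\mu I)w,
\]
every partial sum $S$ of \eqref{eq:sum} satisfies
\[
S\le\|w\|+|\mu|S+c.
\]
Therefore $S\le(\|w\|+c)/(1-|\mu|)$, which proves \eqref{eq:sum}.
\end{proof}

The accompanying condition on the graph follows by counting dimensions.

\begin{theorem}[{\cite[Theorem~2]{Hock}}]
If the system \eqref{eq:plant}--\eqref{eq:iteration} is asymptotically stable, then $\mathcal G^*$ has a spanning tree rooted at $v_0$.
\end{theorem}

\begin{proof}
Suppose that the set $R$ of agents unreachable from $v_0$ is non-empty. For $i\in R$ we have $b_i=0$, and $a_{ij}=0$ for all $j\notin R$. So the $|R|$ rows of $H$ indexed by $R$ are supported on $R$, and each has sum zero. Such rows lie in a space of dimension $|R|-1$. Hence $H$ is singular, and its eigenvalue $0$ violates \eqref{eq:scalar}.
\end{proof}

\begin{remark}\label{rem:quantifiers}
Suppose only that, for one fixed $\delta$, the sequence $U_k$ converges for every $U_0$. Two runs differ by $M^k(U_0-U_0')$, so $M^k$ converges. Each eigenvalue $\mu=1-\lambda_il_0p_1$ then satisfies $\mu^k(\mu-1)\to0$, that is, $|\mu|<1$ or $\mu=1$. The second case is impossible if the limit is independent of $U_0$, because then $M^k\to0$. It is also impossible if $l_0\ne0$ and $H$ is invertible. With either proviso, Theorem~\ref{thm:main} therefore holds for fixed $\delta$ too. Without any proviso, necessity is false under this reading: the zero learning function leaves every input constant and has $\rho(M)=1$. Sufficiency holds under all these readings.
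\end{remark}

\begin{remark}\label{rem:degree}
For relative degree $r\le T$, the inputs at times $0,\dots,T-r$ are learned, and $t+r-j$ replaces $t+1-j$ in \eqref{eq:update} and \eqref{eq:M}. If $w$ vanishes before $t$, then $\hat y$ vanishes before $t+r$, and $\hat y(t+r)=p_rw(t)$. So \eqref{eq:key} and all its consequences hold with $p_r$ in place of $p_1$. Likewise, for agents with equally many inputs and outputs, \eqref{eq:key} holds with $K=I-H\otimes l_0p_r$, and the same proof gives the criterion $\rho(K)<1$.
\end{remark}

\section{COMBINATION WITH FEEDBACK}
Now let a causal linear feedback with arbitrary real coefficients $c_0,c_1,\dots$ act in parallel with the learned input:
\begin{equation}
u_k(t)=u_k^{\mathrm{ILC}}(t)+\sum_{j=0}^{t}c_j\,e_k(t-j).
\label{eq:feedback}
\end{equation}
The update \eqref{eq:update} is applied to $u_k^{\mathrm{ILC}}$, and $U_k$ now denotes this signal.

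\begin{theorem}[{\cite[Theorem~3]{Hock}}]
With any feedback of the form \eqref{eq:feedback}, the ILC system is asymptotically stable if and only if \eqref{eq:scalar} holds.
\end{theorem}

\begin{proof}
Each output depends only on earlier inputs. So \eqref{eq:plant}, \eqref{eq:error} and \eqref{eq:feedback} determine all signals, one sample at a time, as affine functions of $U_k$. Thus \eqref{eq:iteration} and \eqref{eq:M} hold with $\hat y$ the closed-loop response from rest to $w$, for zero reference.

If $w$ vanishes before time $t$, the loop stays at rest and $\hat y(0)=\dots=\hat y(t)=0$. The feedback term at time $t$ is then zero, so $\hat y(t+1)=p_1w(t)$. Hence \eqref{eq:key} holds with the same $K$, and the proof of Theorem~\ref{thm:main} applies unchanged.
\end{proof}

The argument shows that the total input equals $w$ up to and including time $t$. Consequently, Remark~\ref{rem:degree} also remains valid with feedback.

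\section{QUADROTOR EXAMPLE}
The experiment in \cite{Hock} uses two vehicles, modeled as delayed double integrators with sampling time $\Delta t=0.015$. The first follows the reference, and the second follows the first. The leading plant coefficient is $p_r=\Delta t^2/2$, and the leading learning coefficient is $l_0=k_d/(2\Delta t)$ with $k_d=17.3$. Assume, as is done there, that the time shift in the update equals the relative degree. Then $l_0p_r=k_d\Delta t/4=0.064875$, and
\[
H=\begin{bmatrix}1&0\\-1&1\end{bmatrix},\quad
K=\begin{bmatrix}0.935125&0\\0.064875&0.935125\end{bmatrix}.
\]
So $\rho(M)=0.935125$, and the model is asymptotically stable with or without feedback of the form \eqref{eq:feedback}. Already here $H$ is not diagonalizable, a case that needs no separate attention in the proof above.

\section{CONCLUSIONS}
We gave a self-contained proof of the Hock--Schoellig criterion for identical linear agents on a fixed directed graph over a finite horizon. One learning step multiplies the first non-zero sample of a signal by $I_N-l_0p_1H$. This determines all eigenvalues of the learning map, and convergence follows by removing one eigenvalue at a time. Later coefficients of the plant and of the learning function, as well as causal linear feedback, act too late to influence that sample. This explains why none of them appears in the criterion.

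\end{document}
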